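# Deep Linear Networks That Have Memorized Noise Can Benignly Overfit when Shallow Ones Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterji and Long showed that interpolating deep linear networks can match the risk bounds of the minimum $\ell_2$-norm interpolant. They suggested that a network cannot do better unless its initial function approximates the target. We determine when this is so for Gaussian covariates with eigenvalues $i^{-a}$, $a>1$, and noise variance $\sigma^2$, where the minimum $\ell_2$-norm interpolant has limiting excess risk $(a-1)\sigma^2$. A network of depth $L$ has the same limit from *every* initialization whose layers have operator norm $o(n^{a/(2L)})$. At every scale of larger order, there is an initialization computing the zero function from which the excess risk tends to zero.

Gradient flow can produce such initializations by itself. Let the network memorize large random labels on $n\log n$ unlabeled inputs, reset its last layer, and then interpolate the real data. Its excess risk tends to $\sigma^2\max\{a/L-1,0\}$. With more unlabeled inputs, too much depth erases the signal, and any prescribed depth can be the only one at which overfitting is benign.

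## 1 Introduction

Neural networks that are able to fit random labels often predict well even after fitting noisy ones [Zha+17]. In linear regression, the spectrum of the covariance decides whether the minimum $\ell_2$-norm interpolant overfits benignly in this way [BLLT20, TB23]. A spectrum decaying like $i^{-a}$ with $a>1$ is too steep: the overfitting is "tempered", and the excess risk tends to $(a-1)\sigma^2$ [Mal+22, CM24].

Chatterji and Long [CL23] extended the upper bounds of this theory to deep linear networks trained by gradient flow. They observed that any interpolant agrees with the minimum $\ell_2$-norm interpolant on the span of the training inputs, and inferred that neither depth nor initialization changes the cost of fitting noise. They proposed looking for a lower bound, possibly for arbitrary initializations, showing that depth helps only when the initial function is close to the regression function.

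Our first main result is such a lower bound. It holds for every covariance, width and initialization, and involves the initialization only through the largest operator norm $\kappa$ of its layers. For the spectrum $i^{-a}$, it shows that the network gains nothing as long as $\kappa=o(n^{a/(2L)})$.

Our second main result shows that this threshold is sharp. Above it, a network that starts at the zero function can overfit benignly.

Our third result is an example in which nothing is designed by hand and depth alone decides the outcome. The network starts from an initialization of the kind used in [CL23] and memorizes meaningless labels on fresh inputs. Its last layer is then reset to zero, and it is trained on the real data. We find the exact limit of its excess risk. As the depth grows, the network passes from tempered overfitting, to benign overfitting, and (given enough fresh inputs) to learning nothing.

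The mechanism is as follows. To memorize isotropic labels, the network must whiten its inputs, and gradient flow shares this work equally among the $L$ layers. Discarding the last layer leaves features whose covariance behaves like $\Sigma^{1/L}$, so the exponent $a$ becomes $a/L$. There are fewer fresh inputs than dimensions, so the network inverts a singular sample covariance. The proof therefore needs relative estimates of the resulting spectrum.

The closest earlier work is of two kinds. Amari et al. [Ama+21] analyzed interpolation with an explicit preconditioner and showed that whitening minimizes the variance. Maennel et al. [Mae+20] proved that training on random labels aligns the first layer with the eigenspaces of the covariance, and studied its eigenvalues empirically. To our knowledge, both the scale threshold and the dependence of the risk on depth are new.

**Organization.** Section 2 fixes the setting and Section 3 states the results. Sections 4–6 contain the proofs, and Section 7 discusses limitations. Appendix A covers further related work, and Appendix B supplies a risk calculation.

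## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $A^+$ for the pseudoinverse, and $\|v\|_\Gamma^2=v^\top\Gamma v$. Positive constants $c,c_1,\dots$ may depend on $a$, $L$ and $\sigma$, which are fixed, and $c$ may change from line to line. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Limits of random quantities are in probability.

We use four standard facts. In the first two, $\Phi$ has $n$ independent $\mathsf N(0,\Gamma)$ rows.

- **(F1)** ([Gor85] and Gaussian concentration.) With probability at least $1-2e^{-t^2/2}$, every unit $u\in\mathbb R^n$ satisfies $\big|\|\Phi^\top u\|-\sqrt{\operatorname{Tr}\Gamma}\big|\le\|\Gamma\|^{1/2}(\sqrt n+1+t)$.
- **(F2)** [KL17] For $t\ge1$, with probability at least $1-e^{-t}$, we have $\|\Phi^\top\Phi/n-\Gamma\|\le c\|\Gamma\|(\sqrt r+r)$, where $r=(\operatorname{Tr}\Gamma/\|\Gamma\|+t)/n$.
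- **(F3)** [LM00] If $z\sim\mathsf N(0,I_n)$ and $A\succeq0$, then $|z^\top Az-\operatorname{Tr}A|\le2\|A\|(\sqrt{nt}+t)$ with probability at least $1-2e^{-t}$.
- **(F4)** [Bha97, Theorems V.1.9 and X.1.1] For $A,B\succeq0$ and $0<r\le1$, we have $\|A^r-B^r\|\le\|A-B\|^r$. Also, $A\preceq B$ implies $A^r\preceq B^r$.

### 2.2 Setting

The training data are $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$, with $d>n$.

**Assumptions.**

- **(A.1)** The rows of $X$ are independent draws from $\mathsf N(0,\Sigma)$, where $\Sigma$ has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_d>0$.
- **(A.2)** We have $y=X\theta^\star+\omega$, where $\omega\sim\mathsf N(0,\sigma^2I_n)$ is independent of $X$ and $\sigma>0$. The vector $\theta^\star$ is deterministic, may depend on $n$, and satisfies $\|\theta^\star\|\le1$.

These assumptions hold throughout. The excess risk is $\mathsf{Risk}(\theta)=\|\theta-\theta^\star\|_\Sigma^2$. We put $s_k=\sum_{i>k}\lambda_i$ and $P_X=X^+X$.

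**Definition 2.1 (Power-law model).** Here $\lambda_i=i^{-a}$ for a fixed $a>1$, and $n\to\infty$ with $d/n\to\infty$ and $d\le n^{O(1)}$.

### 2.3 Deep Linear Models

A network of depth $L\ge2$ and width $m$ with $q$ outputs has layers $W_1\in\mathbb R^{m\times d}$, $W_2,\dots,W_{L-1}\in\mathbb R^{m\times m}$ and $W_L\in\mathbb R^{q\times m}$. It computes $\Theta=(W_L\cdots W_1)^\top$, which we write as $\theta$ when $q=1$.

Let $A_j=W_L\cdots W_{j+1}$ and $B_j=W_{j-1}\cdots W_1$, where empty products are identities. Gradient flow on $\mathcal L=\frac12\|Y-X\Theta\|_F^2$ is

$$\dot W_j=A_j^\top(Y-X\Theta)^\top XB_j^\top .\tag{1}$$

It exists for all time, since the weights travel a distance of at most $\sqrt{t\mathcal L(0)}$ by time $t$.

**Definition 2.2.** The *scale* of an initialization is $\max_j\|W_j(0)\|$.

**Definition 2.3 (Memorization stage).** Let $\tilde X\in\mathbb R^{N\times d}$ have independent $\mathsf N(0,\Sigma)$ rows. Let $\tilde Y\in\mathbb R^{N\times q}$ satisfy $\|\tau^{-2}\tilde Y\tilde Y^\top-I_N\|\to0$ for some $\tau=\tau_n$. Initialize a network of width $m\ge q$ so that

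- $\|W_1\|\le1/4$;
- $W_2=\dots=W_{L-1}=I_m$;
- all $q$ singular values of $W_L$ lie in $[1/2,2]$.

All of this is independent of $(X,y)$. Run gradient flow on $(\tilde X,\tilde Y)$ to convergence, and then replace $W_L$ by the zero vector in $\mathbb R^{1\times m}$.

The labels may be independent $\mathsf N(0,\tau^2/q)$ variables with $q/N\to\infty$. They may also be $\tilde Y=\tau I_N$, which gives each input its own class, as in [DSRB14]. The random initialization of [CL23] qualifies w.h.p. when $\alpha\le1/8$, $\beta=1$ and $m\ge c(d+q)$. Here the first and last layers have entry variances $\alpha^2/m$ and $\beta^2/m$, as in their proofs.

### 2.4 Minimum-Norm Interpolants

For $K\succeq0$ with $XKX^\top$ invertible, define

$$\theta_K=KX^\top(XKX^\top)^{-1}y .$$

This interpolates the data and is unchanged when $K$ is rescaled. The choice $K=I$ gives the minimum $\ell_2$-norm interpolant $\theta_{\ell_2}$. Every interpolant $\theta$ satisfies $P_X\theta=X^+y=\theta_{\ell_2}$.

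## 3 Main Results

### 3.1 A Lower Bound for Arbitrary Initializations

**Theorem 3.1.** *Let $0\le k\le n/4$. There is a constant $c$, depending only on $L$, for which the following holds with probability at least $1-ce^{-n/c}$. For every width, every $\kappa$, and every initialization of scale at most $\kappa$ from which $\theta(t)$ converges to an interpolant $\theta$,*

$$\Big|\sqrt{\mathsf{Risk}(\theta)}-\sqrt{\mathsf{Risk}(\theta_{\ell_2})}\Big|\le c\sqrt{\frac{s_k}n+\lambda_{k+1}}\;\Big(\kappa^L+\kappa\|\theta_{\ell_2}\|^{1-1/L}\Big).$$

*In the power-law model, if $\kappa=o(n^{a/(2L)})$, then $\mathsf{Risk}(\theta)\to(a-1)\sigma^2$ uniformly over these initializations.*

The initialization may depend on $\Sigma$, on $\theta^\star$ and even on the data. Unlike the general bound of [CL23], this bound is two-sided, and it needs no control of the weights during training or of the rate of convergence.

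The index $k$ used in [CL23] satisfies $s_k\ge c_1n\lambda_{k+1}$ for a large $c_1$. For that index, (F1) gives $\|\theta_{\ell_2}\|^2\le cn/s_k$ w.h.p. The right-hand side is then at most $c(\xi+\xi^L)$, where $\xi=\kappa(s_k/n)^{1/(2L)}$. So whenever $\xi\to0$, deep networks overfit benignly *only* when shallow ones do.

The condition on the scale cannot be relaxed to any larger order.

**Theorem 3.2.** *In the power-law model, let $\kappa/n^{a/(2L)}\to\infty$. There is an initialization of scale $\kappa$ and width $d$, with $W_L=0$ and depending on neither $\theta^\star$ nor the data, from which gradient flow converges w.h.p. to an interpolant $\theta$, and $\mathsf{Risk}(\theta)\to0$.*

### 3.2 Excess Risk after Memorizing Noise

The initialization in Theorem 3.2 is built from $\Sigma$. The memorization stage sees only unlabeled inputs.

**Theorem 3.3.** *In the power-law model, let $N/n\to\infty$, $2N\le d$ and $\log N/\log n\to b\in[1,\infty)$. Put $L^*=ab/(b-1)$, with $L^*=\infty$ if $b=1$. After the memorization stage, run gradient flow on $(X,y)$ in either of these situations:*

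1. *$\tau\ge N^{9aL}$, and all layers are trained;*
2. *$\tau^2/N\to\infty$, the memorization stage began at $W_1=0$ and $W_L=I$, and only the last layer is trained.*

*Then w.h.p. the network converges to an interpolant $\theta$, and*

$$\begin{aligned}
\mathsf{Risk}(\theta)&\to(a/L-1)\,\sigma^2&&\text{if }L<a,\\
\mathsf{Risk}(\theta)&\to0&&\text{if }a\le L<L^*,\\
\mathsf{Risk}(\theta)-\|\theta^\star\|_\Sigma^2&\to0&&\text{if }L>L^* .
\end{aligned}$$

A shallow model ($L=1$) retains nothing after the reset and outputs $\theta_{\ell_2}$, so the first line covers it too. In the third line, the network does no better than the zero predictor.

For $N=\lceil n\log n\rceil$ we have $L^*=\infty$, so overfitting is benign if and only if $L\ge a$. For example, when $a=4$, depths $1,2,3,4$ have limiting excess risks $3\sigma^2$, $\sigma^2$, $\sigma^2/3$ and $0$. The second situation includes ordinary $\mathsf N(0,1)$ labels with $q/N\to\infty$.

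**Corollary 3.4.** *Fix an integer $L_0\ge2$. In Theorem 3.3, take $a=L_0$, $N=n^{L_0+2}$ and $d=2N$, and let $\theta^\star$ be the top unit eigenvector of $\Sigma$. Then the excess risk tends to zero at depth $L_0$, and to a positive constant at every other depth.*

*Proof.* Here $L^*=L_0+1-1/(L_0+1)$ lies strictly between $L_0$ and $L_0+1$, and $\|\theta^\star\|_\Sigma=1$. ∎

## 4 Proof of Theorem 3.1

We begin with an estimate for approximately balanced factorizations, of the kind used in [ACGH19].

**Lemma 4.1.** *Suppose $\|V_{j+1}^\top V_{j+1}-V_jV_j^\top\|\le\delta^2$ for all $j<L$, and let $M=\max_j\|V_j\|$. Then, for every $j\le L$,*

$$\big\|(V_j\cdots V_1)^\top(V_j\cdots V_1)-(V_1^\top V_1)^j\big\|\le L^2\delta^2M^{2j-2}.$$

*Moreover, $M\le c\,(\delta+\|V_L\cdots V_1\|^{1/L})$.*

*Proof.* For $1\le i\le j$, let

$$T_i=(V_{i-1}\cdots V_1)^\top(V_i^\top V_i)^{j-i+1}(V_{i-1}\cdots V_1).$$

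The matrices being compared are $T_j$ and $T_1$. Replacing $V_i^\top V_i$ by $V_{i-1}V_{i-1}^\top$ turns $T_i$ into $T_{i-1}$. Hence $\|T_i-T_{i-1}\|\le L\delta^2M^{2j-2}$, and summing gives the first claim.

The second claim is immediate if $M\le c_1\delta$, so suppose $M>c_1\delta$ with $c_1$ large. Consecutive values of $\|V_j\|^2$ differ by at most $\delta^2$, so $\|V_1\|^2\ge M^2/2$. By the first claim,

$$\|V_L\cdots V_1\|^2\ge2^{-L}M^{2L}-L^2\delta^2M^{2L-2}\ge2^{-L-1}M^{2L}.\qquad∎$$

The next lemma applies this estimate to the network restricted to the row span of $X$.

**Lemma 4.2.** *For any number of outputs, the matrices $W_{j+1}^\top W_{j+1}-W_jW_j^\top$ and $W_1(I-P_X)$ are constant along (1). If the initialization has scale at most $\kappa$, then at all times*

$$\max_j\|W_j\|\le c\big(\kappa+\|P_X\Theta\|^{1/L}\big),\qquad\|(I-P_X)\Theta\|\le c\big(\kappa^L+\kappa\|P_X\Theta\|^{1-1/L}\big).$$

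*Proof.* Equation (1) gives $W_{j+1}^\top\dot W_{j+1}=\dot W_jW_j^\top$ and $\dot W_1(I-P_X)=0$. These imply the two conservation laws, which are known [ACH18, CL23].

Put $V_1=W_1P_X$ and $V_j=W_j$ for $j\ge2$. The matrix $W_1W_1^\top-V_1V_1^\top=W_1(I-P_X)W_1^\top$ is constant, so every $V_{j+1}^\top V_{j+1}-V_jV_j^\top$ is constant too. At time zero, each of these is a difference of positive semidefinite matrices of norm at most $\kappa^2$. Lemma 4.1 therefore applies with $\delta=\kappa$.

Since $V_L\cdots V_1=(P_X\Theta)^\top$ and $\|W_1\|\le\|V_1\|+\kappa$, we obtain the first bound. The second follows from it, because

$$\Theta^\top(I-P_X)=W_L\cdots W_2\,W_1(0)(I-P_X).\qquad∎$$

To convert norms into risks, we split the spectrum into a head and a tail, as in [BLLT20, TB23].

**Lemma 4.3.** *Let $\Phi$ have $n$ independent $\mathsf N(0,\Gamma)$ rows, where $\Gamma$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Let $k\le n/4$ and $S=\sum_{i>k}\mu_i+n\mu_{k+1}$. For an absolute constant $c$, with probability at least $1-ce^{-n/c}$,*

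$$\|v\|_\Gamma^2\le\frac cn\big(\|\Phi v\|^2+S\|v\|^2\big)\quad\text{for all }v.$$

*Proof.* Write $v=v'+v''$, where $v'$ is the projection on the top $k$ eigenvectors of $\Gamma$. Applying (F1) to a $k\times n$ standard Gaussian matrix gives $\|\Phi v'\|^2\ge n\|v'\|_\Gamma^2/c$. Applying it to the remaining columns of $\Phi$ gives $\|\Phi v''\|^2\le cS\|v\|^2$. Also $\|v''\|_\Gamma^2\le\mu_{k+1}\|v\|^2\le S\|v\|^2/n$. Combine these with $\|\Phi v'\|\le\|\Phi v\|+\|\Phi v''\|$. ∎

All three theorems use the following proposition, which is proved in Appendix B.

**Proposition 4.4.** *In the power-law model, let $K=K_n\succeq0$ be deterministic, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K^{1/2}\Sigma K^{1/2}$. Put $k=\lfloor n/4\rfloor$ and*

$$S=\sum_{i>k}\mu_i+n\mu_{k+1},\qquad\mathsf{Bias}(K)=\min_v\Big\{\|\theta^\star-K^{1/2}v\|_\Sigma^2+\frac Sn\|v\|^2\Big\}.$$

*Assume $0<\mu_{k+1}\le c\mu_{3n}$. Then $XKX^\top\succeq(S/c)I$ w.h.p., and the following hold.*

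- *(i) Suppose $\mathsf{Bias}(K)\to0$. Suppose also that, for some fixed $p>1$ and some $J$ with $J/n\to\infty$, we have $\mu_i\le ci^{-p}$ for all $i$ and $i^p\mu_i\to1$ uniformly over $i\le J$. Then $\mathsf{Risk}(\theta_K)\to(p-1)\sigma^2$.*
- *(ii) If $\mathsf{Bias}(K)\to0$ and $n\mu_{\lceil\varepsilon n\rceil}/S\to0$ for every $\varepsilon>0$, then $\mathsf{Risk}(\theta_K)\to0$.*
- *(iii) If $n\mu_1/S\to0$, then $\|\theta_K\|_\Sigma\to0$.*

**Proof of Theorem 3.1.** The vector $w=\theta-\theta_{\ell_2}=(I-P_X)\theta$ satisfies $Xw=0$. Letting $t\to\infty$ in Lemma 4.2 gives

$$\|w\|\le c\big(\kappa^L+\kappa\|\theta_{\ell_2}\|^{1-1/L}\big).$$

Lemma 4.3 with $\Phi=X$ gives $\|w\|_\Sigma^2\le c(s_k/n+\lambda_{k+1})\|w\|^2$, on an event that depends only on $X$. The first claim follows from the triangle inequality for $\|\cdot\|_\Sigma$.

In the power-law model, apply Proposition 4.4 with $K=I$. Here $S\asymp n^{1-a}$ and $\mathsf{Bias}(I)\le S/n$, so $\mathsf{Risk}(\theta_{\ell_2})\to(a-1)\sigma^2$. Since $\|y\|^2\le cn$ w.h.p., the proposition and Lemma 4.3 also give, w.h.p.,

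$$R:=\frac{\|y\|}{\sigma_{\min}(X)}\le cn^{a/2},\qquad\|w\|_\Sigma\le cn^{-a/2}\|w\|\ \text{ whenever }Xw=0.\tag{2}$$

As $\|\theta_{\ell_2}\|\le R$, the two square roots differ by at most $c(\xi+\xi^L)$, where $\xi=\kappa n^{-a/(2L)}\to0$. ∎

## 5 Proof of Theorem 3.2

We need a quantitative form of lazy training [COB19]. It compares $XKX^\top$ with $XX^\top$ rather than with the identity. This keeps the condition number of $X$ out of the bound, which is necessary for reaching the threshold.

**Lemma 5.1.** *Let $q=1$ and $W_L(0)=0$, and let the initialization have scale at most $M$. Suppose that $0\preceq K\preceq I$ and $\rho>0$ satisfy*

$$\big\|M^{2-2L}B_L(0)^\top B_L(0)-K\big\|\le\eta_0,\qquad XKX^\top\succeq\rho XX^\top .$$

*Put $R=\|y\|/\sigma_{\min}(X)$ and $\eta=\eta_0+R/(\rho M^L)$. There is a constant $c$ such that, if $\eta\le\rho/c$, then gradient flow converges to an interpolant $\theta$ with $\|\theta-\theta_K\|\le c\eta\rho^{-3/2}R$.*

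*Proof.* Dividing the weights by $M$ and $y$ by $M^L$ changes only the speed of the flow, so assume $M=1$. Assume also $y\ne0$, and note that $\rho\le1$. With $r=y-X\theta$ and $g=X^\top r$, equation (1) gives

$$\dot\theta=K(t)g,\qquad K(t)=\sum_{j=1}^L\|A_j\|^2B_j^\top B_j .$$

Let $D(t)=\max_j\|W_j(t)-W_j(0)\|$. Every $A_j$ with $j<L$ contains the factor $W_L$, whose norm is at most $D$. Hence, while $D\le1$,

$$\|K(t)-K\|\le\eta_0+c_1D,\qquad\|\dot W_j\|\le c_1\|g\|.$$

Let $t_0$ be the first time at which $D=3c_1R/\rho$. This level is at most $3c_1\eta\le1$. Before $t_0$ we have $\|K(t)-K\|\le(1+3c_1^2)\eta\le\rho/2$. Since $g^\top Kg\ge\rho\|g\|^2$ and $\|g\|\ge\sigma_{\min}(X)\|r\|$,

$$\frac{d\|r\|}{dt}=-\frac{g^\top K(t)g}{\|r\|}\le-\frac\rho2\,\sigma_{\min}(X)\|g\| .$$

Therefore $\int_0^{t_0}\|g\|\,dt\le2R/\rho$, and $D\le2c_1R/\rho$ up to time $t_0$. It follows that $t_0=\infty$, the weights converge, and $r\to0$ exponentially.

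The limit is $\theta=KX^\top\int_0^\infty r\,dt+e$, where

$$e=\int_0^\infty(K(t)-K)g\,dt,\qquad\|e\|\le c\eta R/\rho .$$

Using $X\theta=y$ to eliminate $\int_0^\infty r\,dt$ gives $\theta-\theta_K=e-KX^\top(XKX^\top)^{-1}Xe$. Because $K^2\preceq K$, the squared norm of the last term is at most $e^\top X^\top(XKX^\top)^{-1}Xe\le\|e\|^2/\rho$. ∎

**Proof of Theorem 3.2.** Set

$$\psi=\kappa^Ln^{-a/2},\qquad u=\big\lfloor\min\{\log n,\ d/(2n),\ \psi^{1/(10a)}\}\big\rfloor,\qquad J=un,\qquad\rho=u^{-2a}.$$

Both $\psi$ and $u$ tend to infinity. Let $K$ act as $\rho$ on the top $J$ eigenvectors of $\Sigma$, and as $1$ on the others. Initialize

$$W_1=\kappa K^{1/2},\qquad W_2=\dots=W_{L-1}=\kappa I,\qquad W_L=0 .$$

The eigenvalues of $K^{1/2}\Sigma K^{1/2}$ are $\rho i^{-a}$ for $i\le J$ and $i^{-a}$ for $i>J$. At most $n/u$ of them exceed $J^{-a}$, and at least $J$ of them are at least $(2J)^{-a}$. For each $\varepsilon>0$ and large $n$, it follows that

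$$\mu_{k+1}\le2^a\mu_{3n},\qquad S\asymp J^{1-a},\qquad n\mu_{\lceil\varepsilon n\rceil}/S\le c/u .$$

Taking $v=K^{-1/2}\theta^\star$ gives $\mathsf{Bias}(K)\le S/(n\rho)\le cu^{1+a}n^{-a}\to0$. By Proposition 4.4(ii), $\mathsf{Risk}(\theta_K)\to0$.

Now apply Lemma 5.1 with $M=\kappa$ and $\eta_0=0$. By (2), w.h.p. $\eta\le c/(\rho\psi)=o(\rho)$, so the flow converges to an interpolant $\theta$. Since $X(\theta-\theta_K)=0$, the lemma and (2) give

$$\|\theta-\theta_K\|_\Sigma\le c\rho^{-5/2}\psi^{-1}\le c\psi^{-1/2}\to0.\qquad∎$$

## 6 Proof of Theorem 3.3

Throughout this section, let

$$H=\tilde X^+\tilde Y\tilde Y^\top(\tilde X^+)^\top,\qquad h=\|H\|^{1/(2L)},\qquad\hat\Sigma=\tilde X^\top\tilde X/N,\qquad p=a/L .$$

Almost surely $\tilde X$ has rank $N$. We write $\hat\lambda_1\ge\dots\ge\hat\lambda_N$ for the nonzero eigenvalues of $\hat\Sigma$.

The first lemma describes what memorization leaves in the lower layers.

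**Lemma 6.1.** *In the memorization stage the weights converge, and their limit interpolates $(\tilde X,\tilde Y)$. If $h\ge1$, the limit satisfies*

$$\max_j\|W_j\|\le ch,\qquad\big\|B_L^\top B_L-H^{1-1/L}\big\|\le ch^{2L-2}h^{-1/2}.$$

*Proof.* We use the conservation laws of Lemma 4.2. If $L\ge3$, then

$$W_2^\top W_2=I+W_1W_1^\top-W_1(0)W_1(0)^\top\succeq\tfrac{15}{16}I,$$

and $W_{j+1}^\top W_{j+1}=W_jW_j^\top$ for $2\le j\le L-2$. The middle layers are square, so all their squared singular values are at least $15/16$. For every $L\ge2$, we then have

$$W_L^\top W_L-W_L(0)^\top W_L(0)=W_{L-1}W_{L-1}^\top-W_{L-1}(0)W_{L-1}(0)^\top\succeq-\tfrac1{16}I .$$

The $q$ squared singular values of $W_L$ are thus at least $3/16$. Hence $A_1A_1^\top\succeq I/c$ at all times.

Let $E=\tilde Y-\tilde X\Theta$. The first-layer gradient alone gives $\|\nabla\mathcal L\|_F\ge\gamma\|E\|_F$, where $\gamma=\sigma_{\min}(\tilde X)/c$. Therefore

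$$\frac{d\|E\|_F}{dt}=-\frac{\|\nabla\mathcal L\|_F^2}{\|E\|_F}\le-\gamma\|\nabla\mathcal L\|_F\le-\gamma^2\|E\|_F .$$

So the trajectory has finite length and $E\to0$.

At the limit, $P_{\tilde X}\Theta=\tilde X^+\tilde Y$, which has norm $h^L$. Lemma 4.2 with $\kappa=2$ gives $\max_j\|W_j\|\le ch$ and $\|\Theta-\tilde X^+\tilde Y\|\le ch^{L-1}$. Hence $\|\Theta\Theta^\top-H\|\le ch^{2L-1}$. With $Q=W_1^\top W_1$, Lemma 4.1 now yields

$$\|Q^L-H\|\le ch^{2L-1},\qquad\|B_L^\top B_L-Q^{L-1}\|\le ch^{2L-4}.$$

By (F4), $\|Q^{L-1}-H^{1-1/L}\|\le ch^{2L-2}h^{-(1-1/L)}$. Since $1-1/L\ge1/2$, the lemma follows. ∎

The second lemma finds the population spectrum of the resulting features.

**Lemma 6.2.** *Let $K_0=(\hat\Sigma^+)^{1-1/L}$, and suppose that $(1-o(1))K_0\preceq K\preceq(1+o(1))K_0$ w.h.p. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K^{1/2}\Sigma K^{1/2}$, and let $1\le J=o(N)$. Then, w.h.p.:*

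- *(a) $\hat\lambda_1\le c$ and $\|K\|\le cN^a$;*
- *(b) $\mu_i\le ci^{-p}$ for $i\le N$, and $\mu_i=0$ for $i>N$;*
- *(c) $\mu_i=(1+o(1))\,i^{-p}$ uniformly over $i\le J$;*
- *(d) some $v$ with $\|v\|\le c$ satisfies $\|\theta^\star-K^{1/2}v\|_\Sigma^2\le cN^{-a}$.*

*Proof.* Let $j\le N$ tend to infinity. The rows of $\tilde X(\Sigma+j^{-a}I)^{-1/2}$ have a covariance with norm in $[1/2,1]$ and trace $\sum_i(1+(i/j)^a)^{-1}\le cj$. By (F2) with $t=j$, w.h.p.

$$-\varepsilon_j(\Sigma+j^{-a}I)\preceq\hat\Sigma-\Sigma\preceq\varepsilon_j(\Sigma+j^{-a}I),\qquad\varepsilon_j=c\sqrt{j/N}.\tag{3}$$

*Part (a).* Taking $j=N$ in (3) gives $\hat\lambda_i\le ci^{-a}$ for all $i\le N$. In the eigenbasis of $\Sigma$, the first $2N$ columns show that $\tilde X\tilde X^\top\succeq(2N)^{-a}ZZ^\top$ for a standard Gaussian $Z\in\mathbb R^{N\times2N}$. So (F1) gives $\hat\lambda_N\ge N^{-a}/c$. These bounds imply (a).

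*Part (b).* The $\mu_i$ are also the eigenvalues of $\Sigma^{1/2}K\Sigma^{1/2}$, which are monotone in $K$. It therefore suffices to prove (b) and (c) for $\Gamma_0=K_0^{1/2}\Sigma K_0^{1/2}$. Lemma 4.3, applied to $\tilde X$ with $k=\lfloor N/4\rfloor$, gives

$$\|w\|_\Sigma^2\le c\big(w^\top\hat\Sigma w+N^{-a}\|w\|^2\big)\quad\text{for all }w.\tag{4}$$

For $w$ in the range of $\hat\Sigma$, the right side is at most $c\,w^\top\hat\Sigma w$, by the bound on $\hat\lambda_N$. Hence

$$\Gamma_0\preceq c\,\hat\Sigma^{1/L},\tag{5}$$

which proves (b).

*Part (c).* Take $j=\lceil\sqrt{JN}\rceil$, so that $J=o(j)$ and $\varepsilon_j\to0$. By (3), $\hat\lambda_i=(1+o(1))i^{-a}$ uniformly over $i\le j$.

Let $U$ be the span of the top $j$ eigenvectors of $\hat\Sigma$. For $w\in U$ we have $j^{-a}\|w\|^2\le2w^\top\hat\Sigma w$, so (3) gives $\|w\|_\Sigma^2=(1+o(1))w^\top\hat\Sigma w$. Since $K_0^{1/2}$ preserves $U$,

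$$v^\top\Gamma_0v=(1+o(1))\,v^\top\hat\Sigma^{1/L}v\quad\text{uniformly over }v\in U.\tag{6}$$

Fix $i\le J$. Restricting to the span of the top $i$ eigenvectors of $\hat\Sigma$, the Courant–Fischer theorem gives $\mu_i\ge(1-o(1))i^{-p}$.

Conversely, let $v$ be a unit vector orthogonal to the top $i-1$ eigenvectors. Apply (6) to its component in $U$, and (5) to its component in $U^\perp$. This gives

$$\|v\|_{\Gamma_0}\le(1+o(1))\,i^{-p/2}+cj^{-p/2}=(1+o(1))\,i^{-p/2}.$$

The Courant–Fischer theorem now gives the matching upper bound.

*Part (d).* Take $v=(K^{1/2})^+\theta^\star$. Then $\|v\|^2\le2\hat\lambda_1^{1-1/L}\le c$ and $\theta^\star-K^{1/2}v=(I-P_{\tilde X})\theta^\star$. Apply (4) to this vector. ∎

**Proof of Theorem 3.3.** The assumption on $\tilde Y$ places $NH/\tau^2$ between $(1-o(1))\hat\Sigma^+$ and $(1+o(1))\hat\Sigma^+$ w.h.p. By (F4), $(NH/\tau^2)^{1-1/L}$ satisfies the hypothesis of Lemma 6.2. By part (a) of that lemma, every nonzero eigenvalue of $H$ is at least $\tau^2/(cN)$.

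*The risk of $\theta_K$.* Let $K$ be any matrix that is independent of $(X,y)$ and satisfies the hypothesis of Lemma 6.2. Apply the lemma with $J=\lfloor N/\log(N/n)\rfloor$, so that $J/n\to\infty$ and $J=n^{b-o(1)}$.

Condition on $K$, on the event of the lemma. Proposition 4.4 applies to every deterministic sequence of such matrices, so its conclusions also hold unconditionally. By (c) and (d),

$$\mu_{k+1}\le c\mu_{3n},\qquad S\ge n^{1-p}/2,\qquad\mathsf{Bias}(K)\le cN^{-a}+cS/n .$$

There are three cases.

- If $L<a$, then $p>1$ and $S\le c$. Part (i) of the proposition gives the limit $(p-1)\sigma^2$.
- If $a\le L<L^*$, then $p\le1$ and $b(1-p)<1$. By (b), $S\le cN^{1-p}\log N=o(n)$. By (c), $S\ge\frac12n^{1-p}\sum_{n<i\le J}1/i$. Hence $n\mu_{\lceil\varepsilon n\rceil}/S\le c\varepsilon^{-p}/\log(J/n)\to0$, and part (ii) gives the limit $0$.
- If $L>L^*$, then $b(1-p)>1$. By (c), $S\ge J^{1-p}/4=n^{b(1-p)-o(1)}$, while $\mu_1\le c$. Part (iii) gives $\|\theta_K\|_\Sigma\to0$, so $\mathsf{Risk}(\theta_K)-\|\theta^\star\|_\Sigma^2\to0$.

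It remains to compare the trained network with such a $\theta_K$.

*Situation 1.* Take $K=(NH/\tau^2)^{1-1/L}$. Since $h^{2L}\ge\tau^2/(cN)$, we have $h\ge N^{8a}$ w.h.p. By Lemma 6.1, the weights have norm at most $M=c_1h$ for some $c_1\ge1$.

We apply Lemma 5.1 to $K'=M^{2-2L}H^{1-1/L}=c_1^{2-2L}K/\|K\|$, for which $\theta_{K'}=\theta_K$. Lemma 6.1 allows $\eta_0=cN^{-4a}$. W.h.p. we also have

$$XKX^\top\succeq\frac{n^{1-a}}cI,\qquad\|K\|\le cN^a,\qquad\|X\|^2\le cn,$$

by Proposition 4.4, Lemma 6.2(a) and (F1), respectively. So we may take $\rho=N^{-2a}/c$. By (2), $R\le cN^{a/2}$, and therefore $\eta\le cN^{-4a}=o(\rho)$. The flow converges to an interpolant $\theta$ with

$$\|\theta-\theta_K\|_\Sigma\le\|\theta-\theta_K\|\le cN^{-4a}N^{3a}N^{a/2}\to0 .$$

*Situation 2.* The conservation laws now read $W_2^\top W_2=I+W_1W_1^\top$ and $W_{j+1}^\top W_{j+1}=W_jW_j^\top$ for $j\ge2$. Apply Lemma 4.1 to $W_2,\dots,W_L$ with $\delta=0$. With $Q=W_1^\top W_1$, this gives

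$$(W_j\cdots W_1)^\top(W_j\cdots W_1)=Q(I+Q)^{j-1}.$$

Since $W_1(I-P_{\tilde X})=0$, memorization ends at $\Theta=\tilde X^+\tilde Y$. Thus $H=Q(I+Q)^{L-1}$ and $B_L^\top B_L=Q(I+Q)^{L-2}$.

The nonzero eigenvalues of $H$, and hence those of $Q$, tend to infinity uniformly. So $B_L^\top B_L$ lies between $(1-o(1))H^{1-1/L}$ and $(1+o(1))H^{1-1/L}$. It follows that $K=(N/\tau^2)^{1-1/L}B_L^\top B_L$ satisfies the hypothesis of Lemma 6.2. Gradient flow on the last layer, started at zero, converges to $W_L^\top=(XB_L^\top)^+y$. This gives exactly $\theta=\theta_K$. ∎

## 7 Discussion

Our examples are consistent with the upper bounds of [CL23]. What fails is the inference that noise enters the risk only through $P_X\theta$. The component $(I-P_X)\theta$ also depends on the noise, and on test inputs it can cancel the error of $\theta_{\ell_2}$. In the power-law model, Theorems 3.1 and 3.2 locate the scale at which this becomes possible. It is the scale at which $\kappa^L$ reaches $n^{a/2}$, the order of the bound (2) on $\|\theta_{\ell_2}\|$.

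Theorem 3.3 uses unlabeled data, which a shallow learner could exploit by whitening explicitly. The theorem shows that plain gradient flow on meaningless labels does this implicitly, with a strength set by the depth.

Several questions remain. We have not optimized the condition $\tau\ge N^{9aL}$, and we do not know whether $\tau^2/N\to\infty$ suffices when all layers are trained. We do not treat the boundary cases $\kappa\asymp n^{a/(2L)}$ and $L=L^*$, or depths that grow with $n$. Finally, Lemmas 4.2, 5.1 and 6.1 are deterministic, but our risk calculations use Gaussian data.

## A Additional Related Work

### A.1 Benign Overfitting and Preconditioning

Amari et al. [Ama+21] study preconditioners lying between the identity and $\Sigma^{-1}$, for bounded spectra and $d$ proportional to $n$. Oravkin and Rebeschini [OR21] find the best interpolant that is linear in the responses. Theorem 3.2 draws on the known fact that many weak features act like a ridge penalty [KLS20, BLLT20]. Its new content is the scale at which a fully trained network can realize this.

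The variance formula behind Proposition 4.4 is not new [Mal+22, CM24]. We give a proof because we need spectra that vary with $n$ and targets outside the range of $K$.

### A.2 Implicit Bias and Pretraining

Fully connected linear networks with vanishing initialization approach $\theta_{\ell_2}$ [YKM21]. Warmuth, Kotłowski and Amid [WKA21] prove lower bounds under arbitrary initialization for noiseless sparse targets, for linear networks with at most two layers. The analyses in [CLB22, SBG21, TGR24] concern linear networks started from a predictor that may resemble the target. In our examples the starting predictor is zero.

Experiments show that pretraining on random labels can harm generalization [LPA20], and that it can speed up or slow down later training [Mae+20]. Theorem 3.3 exhibits both benefit and harm in one model.

### A.3 Optimization of Deep Linear Networks

The conservation laws appear in [ACH18]. The convergence argument in Lemma 6.1 follows the idea of [MTVM21, MVM23] that imbalance between layers keeps the gradient from degenerating.

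## B Proof of Proposition 4.4

Let $\Phi=XK^{1/2}$ and $\Gamma=K^{1/2}\Sigma K^{1/2}$. In an eigenbasis of $\Gamma$, the columns of $\Phi$ are $\sqrt{\mu_i}\,z_i$ for independent $z_i\sim\mathsf N(0,I_n)$. Put

$$G=XKX^\top=\sum_i\mu_iz_iz_i^\top,\qquad G_{-i}=G-\mu_iz_iz_i^\top,\qquad C=(\Phi^+)^\top\Gamma\Phi^+ .$$

Then $\theta_K=K^{1/2}\Phi^+y$, and $\|K^{1/2}\Phi^+u\|_\Sigma^2=u^\top Cu$ for every $u$. All bounds below hold w.h.p. Union bounds over $i$ are allowed because $d\le n^{O(1)}$.

**Eigenvalues of $G$.** Keep only the indices $j\le3n$ with $j\ne i$, and lower their weights to $\mu_{3n}$. Then (F1) gives $G_{-i}\succeq(n\mu_{k+1}/c)I$. Keeping instead the indices $j>k$ with $j\ne i$, it gives

$$G_{-i}\succeq\Big(\tfrac12\sum_{j>k}\mu_j-cn\mu_{k+1}\Big)I .$$

A convex combination of these two bounds yields

$$G\succeq G_{-i}\succeq(S/c)I\quad\text{for all }i.\tag{7}$$

By (F1) again, $\|\sum_{j>k}\mu_jz_jz_j^\top\|\le cS$, so at least $n-k$ eigenvalues of $G$ are at most $cS$. Thus $\operatorname{Tr}G^{-r}\asymp n/S^r$ for $r=1,2$.

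**Proof of Part (iii).** We have $C\preceq\mu_1G^{-1}$ and $\|y\|^2\le cn$. Hence $\|\theta_K\|_\Sigma^2=y^\top Cy\le cn\mu_1/S\to0$.

**Reduction to $\operatorname{Tr}C$.** Applying Lemma 4.3 to $v=\Phi^+u$ and using (7) gives $\|C\|\le c/n$. Write $\theta^\star=K^{1/2}v+w$, where $v$ attains $\mathsf{Bias}(K)$. Then

$$\theta_K-\theta^\star=K^{1/2}\Phi^+\omega+\Big[K^{1/2}(\Phi^+\Phi-I)v+K^{1/2}\Phi^+Xw-w\Big].$$

By Lemma 4.3, the first term in the bracket has squared $\Sigma$-norm at most $cS\|v\|^2/n$. For the second, the bound is $c\|Xw\|^2/n\le c\|w\|_\Sigma^2$, because $w$ is deterministic. So the whole bracket has squared $\Sigma$-norm at most $c\,\mathsf{Bias}(K)$.

Given $X$, the variable $\omega^\top C\omega$ has mean $\sigma^2\operatorname{Tr}C\le c$ and variance $2\sigma^4\|C\|_F^2\le c/n$. In parts (i) and (ii), we therefore have $\mathsf{Risk}(\theta_K)-\sigma^2\operatorname{Tr}C\to0$.

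**A formula for $\operatorname{Tr}C$.** Let $r\in\{1,2\}$. Eigenvalue interlacing and (7) give $|\operatorname{Tr}G_{-i}^{-r}-\operatorname{Tr}G^{-r}|\le cS^{-r}$. Since $z_i$ is independent of $G_{-i}$, (F3) with $t=\sqrt n$ gives

$$\big|z_i^\top G_{-i}^{-r}z_i-\operatorname{Tr}G_{-i}^{-r}\big|\le cn^{3/4}S^{-r}.$$

Hence $z_i^\top G_{-i}^{-r}z_i=(1+o(1))\operatorname{Tr}G^{-r}$ uniformly in $i$. Put $\zeta=\operatorname{Tr}G^{-1}\asymp n/S$. The Sherman–Morrison formula, used as in [BLLT20], gives

$$z_i^\top G^{-2}z_i=\frac{z_i^\top G_{-i}^{-2}z_i}{(1+\mu_iz_i^\top G_{-i}^{-1}z_i)^2}=(1+o(1))\frac{\operatorname{Tr}G^{-2}}{(1+\zeta\mu_i)^2}.$$

Now $\operatorname{Tr}C=\sum_i\mu_i^2z_i^\top G^{-2}z_i$ and $\zeta=\sum_i\mu_iz_i^\top G^{-2}z_i$. Dividing the first identity by the second yields

$$\operatorname{Tr}C=(1+o(1))\frac{F_2}{F_1},\qquad F_r=\frac1n\sum_i\frac{(\zeta\mu_i)^r}{(1+\zeta\mu_i)^2}.$$

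**Proof of Part (i).** Here $S\asymp n^{1-p}$, so $\zeta=\gamma n^p$ for some $\gamma\in[1/c,c]$. Each summand in $F_r$ is at most $\min\{1,\zeta\mu_i\}$. The indices $i<\varepsilon n$ therefore contribute at most $\varepsilon$, and the indices $i>n/\varepsilon$ contribute at most $c\varepsilon^{p-1}$. The remaining indices form a Riemann sum, whose error tends to zero uniformly in $\gamma$. Letting $\varepsilon\to0$ gives

$$F_r-I_r\to0,\qquad I_r=\int_0^\infty\frac{f(x)^r}{(1+f(x))^2}\,dx,\qquad f(x)=\gamma x^{-p}.$$

Since $x\,(f/(1+f))'=-pf/(1+f)^2$, integration by parts gives

$$I_1+I_2=\int_0^\infty\frac f{1+f}\,dx=pI_1 .$$

Also $I_1\ge1/c$. Therefore $F_2/F_1\to p-1$, whatever the value of $\gamma$.

**Proof of Part (ii).** The hypothesis gives $\zeta\mu_{\lceil\varepsilon n\rceil}\to0$ for each $\varepsilon>0$. It also gives $\zeta\mu_{k+1}\to0$ and $\sum_{i>k}\mu_i\ge S/2$, so $F_1\ge1/c$. Splitting the sum at $\varepsilon n$ shows that $F_2\le\varepsilon+\zeta\mu_{\lceil\varepsilon n\rceil}F_1$. Thus $F_2/F_1\le c\varepsilon+o(1)$ for every $\varepsilon>0$. ∎
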